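# On the worst-case evaluation complexity of non-monotone line searches without Lipschitz continuous gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia and Sachs (Comput Optim Appl 68:555–577, 2017) proved that non-monotone Armijo methods with gradient-related directions and summable relaxation terms find an $\epsilon$-critical point in $\mathcal O(\epsilon^{-2})$ iterations, if the objective is bounded below and its gradient is Lipschitz continuous. For the same algorithm we prove a bound that needs no Lipschitz condition and reduces to theirs when that condition holds. For average-type and max-type rules with bounded memory, the order $\mathcal O(\epsilon^{-2})$ persists whenever large curvature is confined to balls whose squared radii satisfy a summability condition. In particular, it persists when the objective is perturbed by any function in $H^\sigma(\mathbb R^n)$ with $\sigma>1+n/2$, which is one derivative less than Lipschitz continuity of the gradient requires. For these rules and $n\ge2$, we determine the exact worst-case exponent for perturbations in $W^{\sigma,p}(\mathbb R^n)$ with $1<\sigma-n/p<2$. The same upper bounds hold for prescribed relaxation terms with sufficiently fast polynomial decay, whereas a bound on their sum is not enough.

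**Keywords** Unconstrained optimization · Non-monotone line search · Worst-case complexity · Non-Lipschitz gradient · Sobolev spaces

## 1 Introduction

Most worst-case complexity results for non-convex minimization assume that the gradient of the objective $f$ is Lipschitz continuous. Steepest descent then reaches $\|\nabla f(x_k)\|\le\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations [13], and this order cannot be improved [5,6]. The same order is known for line searches that accept a step size $\alpha$ when

$$f(x_k+\alpha d_k)\le f(x_k)+\rho\alpha\langle\nabla f(x_k),d_k\rangle+\nu_k, \tag{1}$$

where $\nu_k\ge0$ allows the objective to increase. This framework is due to Sachs and Sachs [15]. It includes the max-type rule of Grippo et al. [11] and the average-type rule of Zhang and Hager [21]. Cartis, Sampaio and Toint [8] obtained the $\mathcal O(\epsilon^{-2})$ bound for the max-type rule, and Grapiglia and Sachs [9, Theorem 1] obtained it for all summable sequences $\{\nu_k\}$. Later work covers non-summable sequences [3,10] and keeps the Lipschitz condition.

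Two relaxations of that condition have received much attention. One lets the curvature grow with the gradient norm or the function value [12,17], so the gradient remains locally Lipschitz continuous. The other assumes that the gradient is Hölder continuous with exponent $\gamma\in(0,1)$. The bound then becomes $\mathcal O(\epsilon^{-(1+\gamma)/\gamma})$, for monotone [7,19] and non-monotone methods [14]. This exponent always exceeds 2, and it tends to infinity as $\gamma\to0$.

The Hölder analysis charges every iteration with the worst curvature of $f$. We show that a line search cannot meet this curvature often unless it occurs on a large set. Consider a ball of radius $r$ in which the curvature is of order $\lambda$ and the gradient is small at some point. There $f$ varies by about $\lambda r^2$, while a step of size $1/\lambda$ gains at least about $\epsilon^2/\lambda$. So the ball can delay the method by only about $\lambda^2r^2\epsilon^{-2}$ iterations, whatever the dimension. For objectives that are bounded below and gradient-related directions, this idea leads to the following results.

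- Theorem 1 bounds the number of iterations for any differentiable objective on a Hilbert space, in terms of a measure of its roughness. It contains Theorem 1 of [9], with the same constant, and also the Hölder bound.
- Theorem 3 shows that finite roughness suffices for $\mathcal O(\epsilon^{-2})$ iterations under average-type and max-type rules with bounded memory.
- Theorem 4 treats $f=f_1+f_2$, where $\nabla f_1$ is Lipschitz continuous, $f_2\in W^{\sigma,p}(\mathbb R^n)$ and $\gamma=\sigma-1-n/p\in(0,1)$. For the same rules and $p(1-\gamma)\neq2$, it lowers the Hölder exponent $(1+\gamma)/\gamma$ to
$$\chi=\max\left\{2,\ \frac{p(1+\gamma)}{1+\gamma p}\right\}.$$
In particular, $\chi=2$ for $p=2$ and every $\gamma$. Theorem 5 shows that $\chi$ is exact for $n\ge2$.
- Theorem 4 also holds for prescribed terms $\nu_k$ with a suitable polynomial decay. Theorem 6 shows that this requirement cannot be replaced by a bound on $\sum_k\nu_k$.

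To our knowledge, the Hölder bound was the best one available for these Sobolev classes. The idea of measuring the values that a function takes at nearly critical points comes from quantitative and Sobolev versions of the Morse–Sard theorem; see Yomdin [20] and Bourgain, Korobkov and Kristensen [4]. Our measure of roughness is modelled on Choquet integrals with respect to Hausdorff content [1].

Section 2 defines this measure. The general bound is proved in Sect. 3 and specialized to particular rules and objectives in Sect. 4. Section 5 contains the lower bounds, and Sect. 6 closes with some open questions.

## 2 Preliminaries

Let $X\ne\{0\}$ be a real Hilbert space. We study the problem

$$\min_{x\in X}f(x) \tag{2}$$

for a Fréchet differentiable function $f:X\to\mathbb R$. The closed ball with centre $x$ and radius $r>0$ is written $B(x,r)$, and $|U|$ is the Lebesgue measure of a set $U\subset\mathbb R$. Put

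$$T_f(x,r)=\sup_{y\in B(x,r)}\big|f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big|. \tag{3}$$

**Lemma 1** *If $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\gamma$ for all $x,y\in X$, where $\gamma\in(0,1]$, then $T_f(x,r)\le Hr^{1+\gamma}/(1+\gamma)$.*

*Proof* Integrate the gradient along the segment from $x$ to $y$. □

The next definition measures how far the quadratic case of this estimate is from being true.

**Definition 1** Let $\lambda>0$ and $r_0\ge0$. A ball $B(x,r)$ is *$\lambda$-rough* if $T_f(x,r)>\lambda r^2/2$. A countable (possibly finite or empty) family of balls $B(z_i,r_i)$ is a *$(\lambda,r_0)$-cover* if every $\lambda$-rough ball of radius at least $r_0$ is contained in a single member of the family. Let $\mu(\lambda,r_0)\in[0,+\infty]$ be the infimum of $\sum_ir_i^2$ over all $(\lambda,r_0)$-covers.

For $L>0$ and $\eta\ge0$, the *roughness* of $f$ is

$$S(L,\eta)=\sum_{j=0}^\infty\lambda_j^2\,\mu(\lambda_j,\eta/\lambda_j),\qquad\lambda_j=2^jL. \tag{4}$$

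For $\eta>0$, let $\Lambda(L,\eta)$ be the supremum of those $\lambda_j$ for which a $\lambda_j$-rough ball of radius at least $\eta/\lambda_j$ exists. Set $\Lambda(L,\eta)=0$ if there is no such $\lambda_j$.

Clearly $S(L,\eta)\le S(L,0)$. Each $\lambda_j$ in the definition of $\Lambda(L,\eta)$ contributes at least $\eta^2$ to (4). Hence $\Lambda(L,\eta)$ is finite whenever $S(L,\eta)$ is.

*Remark 1* If $\nabla f$ is $L$-Lipschitz continuous, Lemma 1 gives $S(L,\eta)=\Lambda(L,\eta)=0$. If $\nabla f$ is $\gamma$-Hölder continuous with constant $H$, every $\lambda$-rough ball satisfies $\lambda r^{1-\gamma}<2H$. In that case both quantities vanish for $L=(2H)^{1/\gamma}\eta^{-(1-\gamma)/\gamma}$.

*Remark 2* Let $f(x)=\|x\|^{1+\gamma}/(1+\gamma)$ with $\gamma\in(0,1)$, and put $\ell=(4/\lambda)^{1/(1-\gamma)}$. The gradient is $\gamma$-Hölder continuous with constant 2, so every $\lambda$-rough ball has radius less than $\ell$. Such a ball also meets $B(0,\ell)$, because $\|\nabla^2f(x)\|\le\|x\|^{\gamma-1}$ for $x\ne0$. It therefore lies in $B(0,3\ell)$, and $\mu(\lambda,0)\le9\ell^2$. Thus $S(L,0)<\infty$, although $\nabla f$ is not locally Lipschitz continuous. Moreover, $\Lambda(L,\eta)\le4^{1/\gamma}\eta^{-(1-\gamma)/\gamma}$.

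## 3 Worst-case complexity analysis: general case

We analyze the algorithm of [9] without changing it.

**Algorithm 1** ([9,15])

**Step 0** Choose $x_0\in X$, $\alpha_0>0$ and $\beta,\rho\in(0,1)$. Put $k=0$.

**Step 1** Stop if $\nabla f(x_k)=0$. Otherwise choose a descent direction $d_k$ and a number $\nu_k\ge0$.

**Step 2** Let $l_k$ be the least integer $l\ge0$ for which $\alpha=\alpha_k\beta^l$ satisfies (1).

**Step 3** Put $x_{k+1}=x_k+\alpha_k\beta^{l_k}d_k$ and $\alpha_{k+1}=\alpha_k\beta^{l_k-1}$. Increase $k$ by one and return to Step 1.

Step 2 terminates because $f$ is differentiable. The hypotheses of [9, Theorem 1] are the following.

**A1** $\nabla f$ is Lipschitz continuous with constant $L$.

**A2** There are constants $0<c_1\le c_2$ such that $\langle\nabla f(x_k),d_k\rangle\le-c_1\|\nabla f(x_k)\|^2$ and $\|d_k\|\le c_2\|\nabla f(x_k)\|$ for all $k$.

**A3** $f$ is bounded below by a number $f_{low}$.

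**A4** $\sum_{k=0}^\infty\nu_k<\infty$.

We do not assume A1. From now on $L>0$ is a free parameter of the analysis, unknown to the algorithm. Define

$$\theta=\frac{(1-\rho)c_1^2}{c_2^2},\qquad\bar\alpha=\min\left\{\alpha_0,\frac{2\theta}{c_1L}\right\},\qquad\kappa_c=\rho\beta c_1\bar\alpha,\qquad\kappa_r=\frac1{\rho\beta(1-\beta)\theta^2}. \tag{5}$$

Note that $\theta\in(0,1)$. The constants $\bar\alpha$ and $\kappa_c$ are those of [9].

Given $\epsilon>0$, let $N_\epsilon\le\infty$ be the first index with $\|\nabla f(x_k)\|\le\epsilon$. Throughout Sects. 3 and 4, $N$ is any integer with $0\le N\le N_\epsilon$. Write $h_\alpha=\rho\beta c_1\alpha\epsilon^2$. The step size accepted at iteration $k$ is $\beta\alpha_{k+1}$, so (1) and A2 give

$$f(x_{k+1})\le f(x_k)+\nu_k-h_{\alpha_{k+1}},\qquad0\le k<N. \tag{6}$$

All trial step sizes belong to the grid $\{\alpha_0\beta^m:m\in\mathbb Z\}$. We say that a grid value $\alpha$ is *rejected at iteration $k$* if it is tried in Step 2 and violates (1). By Step 3, this happens exactly when $\alpha_{k+1}\le\alpha\le\alpha_k$.

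**Lemma 2** *If $i<k$ and a grid value $\alpha$ satisfies $\alpha_i\ge\alpha\ge\alpha_k$, then $\alpha$ is rejected at one of the iterations $i,\dots,k-1$.*

*Proof* Let $m$ be the least index in $\{i+1,\dots,k\}$ with $\alpha_m\le\alpha$. Then $\alpha_m\le\alpha\le\alpha_{m-1}$. □

Under A1 no value below $\bar\alpha$ is ever rejected. Without A1 we have to count such rejections. Let $\mathcal A$ be the finite set of grid values $\alpha<\bar\alpha$ that are rejected at some iteration $k<N$. By Lemma 2 with $i=0$, it contains every $\alpha_k<\bar\alpha$ with $k\le N$. For $\alpha\in\mathcal A$, let $J_\alpha$ be the set of iterations $k<N$ at which $\alpha$ is rejected, and put

$$U_\alpha=\bigcup_{k\in J_\alpha}\big[f(x_k),\ f(x_k)+\nu_k+h_\alpha\big].$$

In particular, $|U_\alpha|\ge h_\alpha$. The main step of the analysis is an upper bound on these measures.

**Lemma 3** *Suppose that A2 holds and $S(L,\theta\epsilon)<\infty$. Then*

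$$\sum_{\alpha\in\mathcal A}\frac{|U_\alpha|}{h_\alpha}\le9\kappa_rS(L,\theta\epsilon)\,\epsilon^{-2}\qquad\text{and}\qquad\sum_{\alpha\in\mathcal A}\frac1{h_\alpha}\le\kappa_r\Lambda(L,\theta\epsilon)\,\epsilon^{-2}. \tag{7}$$

*Proof* Fix $\alpha\in\mathcal A$. Since $c_1\alpha<2\theta/L$, exactly one $\lambda\in\{\lambda_0,\lambda_1,\dots\}$ satisfies

$$\theta/\lambda<c_1\alpha\le2\theta/\lambda. \tag{8}$$

Let $k\in J_\alpha$, $g=\nabla f(x_k)$ and $r=\alpha\|d_k\|$. By A2, $c_1\alpha\|g\|\le r\le c_2\alpha\|g\|$. Together with (8) and $\|g\|>\epsilon$, this gives

$$r>\frac{\theta\epsilon}\lambda,\qquad\|g\|\le\frac{\lambda r}\theta,\qquad h_\alpha\le r\|g\|\le\frac{\lambda r^2}\theta. \tag{9}$$

Because $\alpha$ violates (1),

$$T_f(x_k,r)>\nu_k+(1-\rho)c_1\alpha\|g\|^2\ge\nu_k+\frac{\theta r^2}{c_1\alpha}\ge\nu_k+\frac{\lambda r^2}2. \tag{10}$$

Thus $B(x_k,r)$ is $\lambda$-rough, and $\lambda\le\Lambda(L,\theta\epsilon)$.

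Take a $(\lambda,\theta\epsilon/\lambda)$-cover $\{B(z_i,r_i)\}$ with $\sum_ir_i^2<\infty$. Some member contains $B(x_k,r)$, and only finitely many members have radius at least $r$. Hence, among the members containing $x_k$, there is one of largest radius. Call it $B(z_i,r_i)$; then $r_i\ge r$.

By maximality, no member contains $B(x_k,2r_i)$. This ball has radius greater than $\theta\epsilon/\lambda$, so it is not $\lambda$-rough:

$$T_f(x_k,2r_i)\le2\lambda r_i^2.$$

Put $u_i=\lambda r_i^2/\theta$. From (9), (10) and $\theta<1$ we obtain

$$\nu_k\le2u_i,\qquad h_\alpha\le u_i,\qquad|f(z_i)-f(x_k)|\le r_i\|g\|+2\lambda r_i^2\le3u_i.$$

So the interval that $k$ contributes to $U_\alpha$ lies in $[f(z_i)-3u_i,\ f(z_i)+6u_i]$, which depends only on $i$. Summing the lengths over $i$ and taking the infimum over covers yields

$$|U_\alpha|\le\frac{9\lambda}\theta\,\mu(\lambda,\theta\epsilon/\lambda). \tag{11}$$

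Finally, for any $\lambda>0$, summing a geometric series over the grid gives

$$\sum_{\alpha:\ c_1\alpha>\theta/\lambda}\frac1{h_\alpha}\le\frac{\lambda}{\rho\beta(1-\beta)\theta\epsilon^2}=\theta\kappa_r\lambda\epsilon^{-2}. \tag{12}$$

The first bound in (7) follows from (11) and (12) by grouping the elements of $\mathcal A$ according to the value of $\lambda$ in (8). The second is trivial if $\mathcal A$ is empty, and otherwise follows from (12) with $\lambda=\Lambda(L,\theta\epsilon)$. □

We can now prove the general complexity estimate.

**Theorem 1** *Suppose that A2 and A3 hold. Let $L>0$ and $\epsilon>0$ satisfy $S(L,\theta\epsilon)<\infty$. If $\|\nabla f(x_k)\|>\epsilon$ for $k=0,\dots,N-1$, then for every integer $K\ge0$,*

$$N\le K+\left[\frac{f(x_0)-f_{low}+\sum_{k=0}^{N-1}\nu_k}{\kappa_c}+18\kappa_rS(L,\theta\epsilon)+\kappa_r\Lambda(L,\theta\epsilon)\sum_{k=K}^{N-1}\nu_k\right]\epsilon^{-2}. \tag{13}$$

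*Under A4, the right-hand side with both sums extended to infinity is therefore a bound on $N_\epsilon$.*

*Proof* If $\alpha_{k+1}\ge\bar\alpha$, then $h_{\alpha_{k+1}}\ge\kappa_c\epsilon^2$. Summing (6) and using A3, we see that the number of such iterations $k<N$ is at most $\epsilon^{-2}$ times the first term in the bracket.

For every other iteration $k<N$ we have $\alpha_{k+1}\in\mathcal A$. Fix $\alpha\in\mathcal A$. Let $n_\alpha$ be the number of indices $k$ with $K\le k<N$ and $\alpha_{k+1}=\alpha$, and let $m_\alpha$ be the number of indices $k\in J_\alpha$ with $k>K$. If $k<k'$ are both counted by $n_\alpha$, Lemma 2 gives an element of $J_\alpha$ in $\{k+1,\dots,k'\}$. Hence $n_\alpha\le1+m_\alpha$.

Define $\Phi(v)=|U_\alpha\cap(-\infty,v]|$. This function is non-decreasing and 1-Lipschitz, with values in $[0,|U_\alpha|]$. By (6),

$$\Phi(f(x_k))\le\Phi(f(x_{k-1}))+\nu_{k-1},\qquad1\le k<N.$$

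If also $k\in J_\alpha$, then $\alpha_k\ge\alpha$, so (6) gives $f(x_k)+h_\alpha\le f(x_{k-1})+\nu_{k-1}$. Since $[f(x_k),f(x_k)+h_\alpha]\subset U_\alpha$, we get the stronger inequality

$$\Phi(f(x_k))+h_\alpha=\Phi(f(x_k)+h_\alpha)\le\Phi(f(x_{k-1}))+\nu_{k-1}.$$

Summing over $K<k<N$ gives $m_\alpha h_\alpha\le|U_\alpha|+\sum_{k=K}^{N-1}\nu_k$. As $|U_\alpha|\ge h_\alpha$, it follows that

$$n_\alpha\le\frac{2|U_\alpha|+\sum_{k=K}^{N-1}\nu_k}{h_\alpha}.$$

Now sum over $\alpha\in\mathcal A$ and apply Lemma 3. At most $K$ iterations remain uncounted, which proves (13). □

*Remark 3* Under A1 we have $S=\Lambda=0$. With $K=0$, (13) then gives Theorem 1 of [9]. It also gives the basic estimate of [10] for non-summable relaxation terms that stay fixed during backtracking. For a Hölder continuous gradient and under A4, the value of $L$ in Remark 1 gives the known order $\mathcal O(\epsilon^{-(1+\gamma)/\gamma})$. These earlier bounds thus correspond to choosing $L$ so large that the roughness vanishes. The improvements below come from smaller choices.

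The number of function evaluations obeys a bound of the same type.

**Theorem 2** *Suppose that A2 holds, $S(L,\theta\epsilon)<\infty$ and $N\le N_\epsilon$. The first $N$ iterations evaluate $f$ at no more than*

$$2N+\frac{\log(\bar\alpha/\alpha_0)}{\log\beta}+9\kappa_rS(L,\theta\epsilon)\,\epsilon^{-2}$$

*trial points.*

*Proof* Write $\alpha_N=\alpha_0\beta^m$. As in [9, Theorem 3], Step 3 gives $\sum_{k<N}(l_k+1)=2N+m$. We may assume $m>0$. At most $\log(\bar\alpha/\alpha_0)/\log\beta$ of the values $\alpha_0\beta,\dots,\alpha_0\beta^m$ are greater than or equal to $\bar\alpha$. The others belong to $\mathcal A$ by Lemma 2. Since $|U_\alpha|\ge h_\alpha$, the first inequality in (7) bounds the cardinality of $\mathcal A$. □

## 4 Worst-case complexity analysis: particular cases

We first show that the last term of (13) disappears for the usual adaptive choices of $\nu_k$. Put $R_k=f(x_k)+\nu_k$. An *average-type rule* has $\nu_0=0$ and, for some $\delta\in(0,1]$,

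$$0\le\nu_{k+1}\le(1-\delta)\big(R_k-f(x_{k+1})\big). \tag{14}$$

This class contains Algorithms 2 and 3 of [9]. In particular, it contains the monotone Armijo rule and the rule of Zhang and Hager with weights at most $\eta_{max}<1$, for which $\delta=1-\eta_{max}$ [9, Sect. 4].

A *max-type rule* [11] has, for some integer $M\ge1$,

$$R_k=\max_{0\le j\le m(k)}f(x_{k-j}),\qquad m(0)=0,\qquad0\le m(k)\le\min\{m(k-1)+1,\ M-1\}. \tag{15}$$

To treat both at once, we set $M=1$ in case (14) and $\delta=1$ in case (15).

**Lemma 4** *Suppose that A2 holds and that (14) or (15) is used. Then $\{R_k\}$ is non-increasing, and for $M\le k\le N$,*

$$R_k\le R_{k-M}-\delta\min_{k-M<i\le k}h_{\alpha_i}. \tag{16}$$

*Proof* By (1), $f(x_k)\le R_{k-1}$. In case (14) we have $R_k\le R_{k-1}-\delta(R_{k-1}-f(x_k))$. This gives monotonicity and, with (6), inequality (16).

In case (15) we have $R_k\le\max\{R_{k-1},f(x_k)\}=R_{k-1}$. Moreover, $R_k=f(x_i)$ for some $i$ with $k-M<i\le k$. By (6), $f(x_i)\le R_{i-1}-h_{\alpha_i}\le R_{k-M}-h_{\alpha_i}$. □

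For these rules, A1 can be replaced by the following assumption, which is strictly weaker by Remarks 1 and 2.

**A1'** $S(L,0)<\infty$ for some $L>0$.

**Theorem 3** *Suppose that A2 and A3 hold and that Algorithm 1 uses (14) or (15). Then, for all $L>0$ and $\epsilon>0$,*

$$N_\epsilon\le M-1+\frac M\delta\left[\frac{f(x_0)-f_{low}}{\kappa_c}+27\kappa_rS(L,\theta\epsilon)\right]\epsilon^{-2}. \tag{17}$$

*In particular, under A1' the algorithm needs $\mathcal O(\epsilon^{-2})$ iterations and function evaluations.*

*Proof* We may assume $S(L,\theta\epsilon)<\infty$. For $b=1,\dots,\lfloor N/M\rfloor$, consider the block $I_b=\{(b-1)M+1,\dots,bM\}$ and put $\tau_b=\min_{i\in I_b}\alpha_i$. By Lemma 4,

$$R_{bM}\le R_{(b-1)M}-\delta h_{\tau_b}.$$

Since $R_0=f(x_0)$ and $R_k\ge f_{low}$, at most $(f(x_0)-f_{low})/(\delta\kappa_c\epsilon^2)$ blocks have $\tau_b\ge\bar\alpha$. All other blocks have $\tau_b\in\mathcal A$.

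Fix $\alpha\in\mathcal A$, and let $b_1<\dots<b_m$ be the blocks with $\tau_b=\alpha$. Choose $i_s\in I_{b_s}$ with $\alpha_{i_s}=\alpha$, and put $i_0=0$. Lemma 2 gives $k_s\in J_\alpha$ with $i_{s-1}\le k_s<i_s$ for $s=1,\dots,m$. If $s+3\le m$, then

$$k_s<i_s\le(b_{s+1}-1)M\qquad\text{and}\qquad k_{s+3}\ge i_{s+2}>b_{s+1}M.$$

The whole block $I_{b_{s+1}}$ thus lies between $k_s$ and $k_{s+3}$, and so $R_{k_{s+3}}\le R_{k_s}-\delta h_\alpha$. Consequently, the intervals $(R_{k_s},R_{k_s}+\delta h_\alpha)$ with $s=1,4,7,\dots$ are disjoint. They are contained in $U_\alpha$, whence

$$m\le\frac{3|U_\alpha|}{\delta h_\alpha}.$$

Summing over $\alpha$ and applying Lemma 3 bounds the total number of blocks. Since $N\le M-1+M\lfloor N/M\rfloor$ and $N\le N_\epsilon$ is arbitrary, (17) follows. The last assertion follows from $S(L,\theta\epsilon)\le S(L,0)$ and Theorem 2. □

We next estimate the roughness on standard function classes. Let $W^{\sigma,p}(\mathbb R^n)$ be the Sobolev space, understood in the sense of Slobodeckij when $\sigma$ is not an integer, and let $H^\sigma=W^{\sigma,2}$.

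**A1''** $X=\mathbb R^n$ and $f=f_1+f_2$, where $\nabla f_1$ is Lipschitz continuous with constant $L_1>0$, and $f_2\in W^{\sigma,p}(\mathbb R^n)$ with $1\le p<\infty$ and $\gamma=\sigma-1-n/p\in(0,1)$.

We write $H=\|f_2\|_{W^{\sigma,p}}$ and

$$q=\max\left\{p,\frac2{1-\gamma}\right\},\qquad\chi=\frac{q(1+\gamma)}{1+\gamma q}=\max\left\{2,\frac{p(1+\gamma)}{1+\gamma p}\right\}. \tag{18}$$

**Lemma 5** *Suppose that A1'' holds with $p(1-\gamma)\ne2$. There is a constant $C=C(n,p,\gamma)$ such that, for all $L\ge2L_1$ and $\eta>0$,*

$$S(L,\eta)\le CH^q\,\eta^{2-q(1-\gamma)}L^{-\gamma q},\qquad\Lambda(L,\eta)\le CH^{1/\gamma}\eta^{-(1-\gamma)/\gamma}. \tag{19}$$

*If $p(1-\gamma)<2$, then also $S(L,0)\le CH^qL^{-\gamma q}$, so A1' holds.*

*Proof* We may assume $H>0$. Below, $C$ denotes varying constants that depend only on $n$, $p$ and $\gamma$.

*Decomposition.* We use three classical facts [2,16].

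- By the embedding of $W^{\sigma,p}$ in the Besov space $B^\sigma_{p,\infty}$, we can write $f_2=\sum_{m\ge0}u_m$, where the Fourier transform of $u_m$ is supported in $B(0,2^{m+1})$ and $\|u_m\|_{L^p}\le CH2^{-m\sigma}$.
- Bernstein's inequality gives $\|D^lu_m\|_{L^p}\le C2^{ml}\|u_m\|_{L^p}$ for $l\le n+3$.
- On a cube $Q$ of side $2^{-m}$, Sobolev's inequality gives $\sup_Q|v|^p\le C\sum_{l=0}^{n+1}2^{m(n-lp)}\int_Q\|D^lv\|^p$ for smooth $v$.

Let $\mathcal D_m$ be the family of closed dyadic cubes of side $2^{-m}$. For $Q\in\mathcal D_m$ put

$$a_Q=\sup_Q\big(\|\nabla u_m\|+2^{-m}\|\nabla^2u_m\|\big).$$

Applying the third fact to the first and second derivatives of $u_m$, and then the other two facts, we obtain

$$\Big(\sum_{Q\in\mathcal D_m}a_Q^p\Big)^{1/p}\le CH2^{-m\gamma}. \tag{20}$$

In particular, $\sum_m\nabla u_m$ converges uniformly to $\nabla f_2$. If $p<2$, then (20) remains true with 2 in place of $p$, and this change does not affect $q$. We may therefore assume $p\ge2$ from here on.

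*Construction of a cover.* Let $\lambda\ge2L_1$ and let $B(x,r)$ be $\lambda$-rough. Lemma 1 applied to $f_1$ gives $T_{f_2}(x,r)>\lambda r^2/4$. Let $b_m$ be the largest $a_Q$ among the cubes $Q\in\mathcal D_m$ that meet $B(x,r)$. For $y\in B(x,r)$ we have

$$\|\nabla u_m(y)-\nabla u_m(x)\|\le b_m\min\{2,\ 2^mr\}.$$

Since $T_{f_2}(x,r)\le r\sup_{y\in B(x,r)}\|\nabla f_2(y)-\nabla f_2(x)\|$, it follows that

$$\sum_{m\ge0}\frac{b_m}{\max\{r,2^{-m}\}}>\frac\lambda8. \tag{21}$$

By (20), the left-hand side is at most $CHr^{\gamma-1}$. If $r\ge\eta/\lambda$, this gives $\lambda^\gamma\le CH\eta^{\gamma-1}$, which proves the bound on $\Lambda$.

Fix $\zeta=\frac12\min\{\gamma,\ 1-\gamma,\ |2/p-(1-\gamma)|\}>0$. For a length $\ell>0$ to be chosen later, put

$$t_m=\frac{2^{-m}}\ell,\qquad w_m=\frac{1-2^{-\zeta}}{16}\min\{t_m,t_m^{-1}\}^\zeta,\qquad s_Q=\frac{a_Q}{\lambda w_m}\quad(Q\in\mathcal D_m).$$

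Then $\sum_mw_m\le1/8$. By (21), for some $m$ there is a cube $Q\in\mathcal D_m$ that meets $B(x,r)$ and satisfies $s_Q>\max\{r,2^{-m}\}$. The ball of radius $(2+\sqrt n)s_Q$ around the centre of $Q$ then contains $B(x,r)$.

Call $Q\in\mathcal D_m$ *selected* if $s_Q>\max\{r_0,2^{-m}\}$. We have shown that the balls attached to the selected cubes form a $(\lambda,r_0)$-cover. A selected cube satisfies $s_Q^2\le s_Q^p\max\{r_0,2^{-m}\}^{2-p}$, because $p\ge2$. Hence (20) yields

$$\mu(\lambda,r_0)\le C\sum_m\left(\frac{H2^{-m\gamma}}{\lambda w_m}\right)^p\max\{r_0,2^{-m}\}^{2-p}, \tag{22}$$

where the sum runs over those $m$ for which $\mathcal D_m$ contains a selected cube.

*The case $p(1-\gamma)<2$.* Take $r_0=0$ and $\ell=(H/\lambda)^{1/(1-\gamma)}$. By (20), a selected cube in $\mathcal D_m$ can exist only if $w_m\le Ct_m^{\gamma-1}$. Since $\zeta<1-\gamma$, this forces $t_m\le C$. As $\zeta p<2-p(1-\gamma)$, (22) gives

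$$\mu(\lambda,0)\le C\ell^2\sum_{m:\ t_m\le C}w_m^{-p}\,t_m^{2-p(1-\gamma)}\le C\ell^2.$$

Here $q=2/(1-\gamma)$, so $\lambda^2\mu(\lambda,0)\le CH^q\lambda^{-\gamma q}$.

*The case $p(1-\gamma)>2$.* Take $\ell=r_0=\eta/\lambda$. Since $\zeta p<\min\{\gamma p,\ p(1-\gamma)-2\}$, (22) gives

$$\mu(\lambda,r_0)\le C\Big(\frac H\lambda\Big)^pr_0^{2-p(1-\gamma)}\sum_mw_m^{-p}\,t_m^{\gamma p}\max\{1,t_m\}^{2-p}\le C\Big(\frac H\lambda\Big)^pr_0^{2-p(1-\gamma)}.$$

Here $q=p$, so $\lambda^2\mu(\lambda,\eta/\lambda)\le CH^q\eta^{2-q(1-\gamma)}\lambda^{-\gamma q}$.

In both cases, summing over $\lambda=2^jL$ completes the proof. □

Combining this lemma with the previous theorems gives explicit orders of complexity.

**Theorem 4** *Suppose that A1'', A2 and A3 hold, with $p(1-\gamma)\ne2$. Suppose also that Algorithm 1 uses (14), or (15), or relaxation terms satisfying*

$$\nu_k\le\bar\nu\,(k+1)^{-\omega},\qquad\omega=\frac{1+\gamma}{\gamma\chi}, \tag{23}$$

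*for some constant $\bar\nu$. Then, for $\epsilon\in(0,1]$, it needs $\mathcal O(\epsilon^{-\chi})$ iterations and function evaluations to reach $\|\nabla f(x_k)\|\le\epsilon$. The implied constant depends only on $n$, $p$, $\gamma$, the constants of the algorithm and of A2, and upper bounds on $L_1$, $H$ and $f(x_0)-f_{low}$.*

*Proof* Choose $L=2\max\{L_1,1\}\,\epsilon^{2-\chi}$, which is at least $2L_1$. Then $1/\kappa_c=\mathcal O(\epsilon^{2-\chi})$. By (18),

$$2-q(1-\gamma)=(2-\chi)(1+\gamma q),$$

so Lemma 5 gives $S(L,\theta\epsilon)=\mathcal O(\epsilon^{2-\chi})$. For the rules (14) and (15), Theorem 3 now gives $N_\epsilon=\mathcal O(\epsilon^{-\chi})$.

Under (23) we have $\omega>1$, because $\chi<(1+\gamma)/\gamma$. Thus A4 holds. Apply Theorem 1 with $K=\lceil\epsilon^{-\chi}\rceil$. By (19), its last term satisfies

$$\epsilon^{-2}\Lambda(L,\theta\epsilon)\sum_{k\ge K}\nu_k=\mathcal O\big(\epsilon^{-(1+\gamma)/\gamma+\chi(\omega-1)}\big)=\mathcal O(\epsilon^{-\chi}).$$

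In all cases, Theorem 2 bounds the function evaluations. □

*Remark 4* For $p=2$ we have $\chi=2$ for every $\gamma\in(0,1)$. The order $\mathcal O(\epsilon^{-2})$ therefore holds for $f_2\in H^\sigma(\mathbb R^n)$ whenever $\sigma>1+n/2$. This is exactly the range in which $H^\sigma$ consists of $C^1$ functions, whereas A1 is guaranteed only for $\sigma>2+n/2$. For example, the native space of the Matérn kernel with smoothness $3/2$ is $H^{(n+3)/2}(\mathbb R^n)$ [18]. On that space the Hölder analysis gives $\mathcal O(\epsilon^{-3})$, and Theorem 4 gives $\mathcal O(\epsilon^{-2})$.

*Remark 5* For $f_2\in W^{2,p}(\mathbb R^n)$ with $p>n\ge3$, the exponent drops from $2+n/(p-n)$ to $2+(n-2)/(p-n+1)$. In the excluded case $p(1-\gamma)=2$, Theorem 4 can be applied with a slightly smaller $\sigma$. For (14) and (15) this gives $\mathcal O(\epsilon^{-2-\xi})$ for every $\xi>0$.

## 5 Illustrative worst-case examples

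Our first example shows that the exponent $\chi$ cannot be lowered. As in [6], we fix the iterates first and then interpolate suitable values and gradients.

**Theorem 5** *Fix $n\ge2$, $p\in[1,\infty)$, $\gamma\in(0,1)$, the parameters $\alpha_0,\beta,\rho$, and a rule (14) or (15). There is a constant $C$ such that, for every sufficiently small $\epsilon>0$, there exist a point $x_0$ and a function $f$ satisfying A1'' with*

$$L_1\le C,\qquad H\le C,\qquad f(x_0)-\inf f\le C,$$

*on which Algorithm 1 with $d_k=-\nabla f(x_k)$ has $N_\epsilon>\epsilon^{-\chi}$.*

*Proof* Let $t$ be the largest grid value with $t\le\alpha_0\epsilon^{\chi-2}$. Put $r=\epsilon t$ and $N=\lceil\epsilon^{-\chi}\rceil$. For small $\epsilon$ we have $t\le\alpha_0$, $r\le1$ and $N\epsilon r\le2\alpha_0$.

*The function.* In the plane of the first two coordinates, define

$$y_0=(1,-3),\qquad y_k=(k,(-1)^k)\ \ (k\ge1),\qquad v_k=y_{k+1}-y_k,\qquad z_k=y_k+v_k/\beta.$$

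Then $v_0=(0,2)$, and $\|v_k\|^2=5$ for $k\ge1$. For $k\ge1$ we also have $z_k=(k+1/\beta,\ (-1)^k(1-2/\beta))$. Hence the points $y_k$ $(k\ge0)$ and $z_k$ $(k\ge1)$ are at mutual distance at least $1-\beta$.

Take $\psi\in C^\infty(\mathbb R^n)$ equal to 1 near the origin and supported in $B(0,(1-\beta)/3)$. With $e_1$ the first coordinate vector, put

$$P(y)=4\rho\,\psi(y-y_0)+\sum_{k=0}^N\langle5e_1-v_k,\,y-y_k\rangle\,\psi(y-y_k)+\Big(\frac5\beta+\frac{5M}\delta\Big)\sum_{k=1}^N\psi(y-z_k).$$

Let $s_0=(N+1+1/\beta)r$. Let $\phi\in C^1(\mathbb R)$ satisfy $\phi(s)=s$ for $s\le s_0$, with $\phi'$ decreasing linearly to zero on $[s_0,s_0+1]$ and vanishing afterwards. Define

$$f_1(x)=-5\epsilon\,\phi(\langle e_1,x\rangle),\qquad f_2(x)=\epsilon r\,P(x/r),\qquad f=f_1+f_2,\qquad x_0=ry_0.$$

*The iterates.* Near all points considered below, $f(ry)=\epsilon rF(y)$, where $F(y)=-5\langle e_1,y\rangle+P(y)$. We have $\nabla F(y_k)=-v_k$ for $0\le k\le N$, and

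$$F(y_0)=-5+4\rho,\qquad F(y_k)=-5k,\qquad F(z_k)=F(y_k)+\frac{5M}\delta\qquad(1\le k\le N).$$

If $x_k=ry_k$, the test (1) for the step size $\alpha=st$ reads

$$F(y_k+sv_k)\le F(y_k)-\rho s\|v_k\|^2+\frac{\nu_k}{\epsilon r}. \tag{24}$$

For $k=0$ we have $\nu_0=0$, and the left-hand side equals $-5$ for all $s\in\{1,\beta^{-1},\beta^{-2},\dots\}$. So (24) fails for these $s>1$ and holds for $s=1$. Therefore $x_1=ry_1$ and $\alpha_1=t/\beta$.

Now let $1\le k<N$, and suppose that $x_i=ry_i$ for $i\le k$ and $\alpha_k=t/\beta$. Each previous step decreased $f$ by at most $5\epsilon r$. Under either (14) or (15), this implies $\nu_k\le5\epsilon rM/\delta$. Hence (24) fails for $s=1/\beta$, where the trial point is $z_k$. It holds for $s=1$, because $\rho<1$. Thus $x_{k+1}=ry_{k+1}$ and $\alpha_{k+1}=t/\beta$.

By induction, $\|\nabla f(x_k)\|=\epsilon\|v_k\|\ge2\epsilon$ for all $k\le N$, and so $N_\epsilon>N$.

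*The bounds on $f$.* The gradient of $f_1$ is $5\epsilon$-Lipschitz continuous. Also $f(x_0)\le0$ and

$$\inf f\ge-5\epsilon(s_0+1)-C\epsilon r\ge-C.$$

The function $P$ is a sum of $2N+1$ disjointly supported translates of finitely many fixed smooth functions. For each integer $m\ge0$ we therefore have

$$\|f_2\|_{W^{m,p}}\le C_mN^{1/p}\epsilon\,r^{1-m+n/p}.$$

Apply the interpolation inequality $\|u\|_{W^{\sigma,p}}\le C\|u\|_{L^p}^{1-\sigma/m}\|u\|_{W^{m,p}}^{\sigma/m}$ with an integer $m>\sigma$ [2]. Since $r\ge\beta\alpha_0\epsilon^{\chi-1}$, it gives

$$H^p\le CN\epsilon^pr^{-\gamma p}\le C\epsilon^{\,p(1+\gamma)-\chi(1+\gamma p)}.$$

If $p(1-\gamma)\ge2$, the last exponent is zero and we are done. If $p(1-\gamma)<2$, then $\chi=2$ and $t=\alpha_0$, so $\|\nabla^2f_2\|\le C\epsilon/r=C/\alpha_0$. In this case the decomposition $f=f+0$ has the required properties. □

The second example explains why Theorem 4 asks for more than A4 when the terms $\nu_k$ are prescribed. Such terms can make the method return to the same rough ball many times.

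**Theorem 6** *Let $f(x)=\|x\|^{1+\gamma}/(1+\gamma)$ with $\gamma\in(0,1)$, and fix $\alpha_0,\beta,\rho$. There is a constant $c>0$ such that, for every sufficiently small $\epsilon>0$, there exist $x_0\in B(0,1)$ and terms $\nu_k\ge0$ with $\sum_k\nu_k\le1$ for which Algorithm 1 with $d_k=-\nabla f(x_k)$ has $N_\epsilon\ge c\,\epsilon^{-(1+\gamma)/\gamma}$.*

*Proof* Let $t$ be the smallest grid value for which $r=(t/2)^{1/(1-\gamma)}$ satisfies $r^\gamma>\epsilon$. Then $r^\gamma\le\beta^{-\gamma/(1-\gamma)}\epsilon$, and for small $\epsilon$ we have $t\le\alpha_0$ and $r\le1$. Put $\nu=2\rho r^{1+\gamma}$ and $N=\lfloor1/\nu\rfloor$. Take $\nu_k=\nu$ for $k<N$ and $\nu_k=0$ afterwards, and let $\|x_0\|=r$.

If $\|x_k\|=r$ and $k<N$, the test (1) for $\alpha=st$ reads

$$f\big((1-2s)x_k\big)\le f(x_k)+(1-s)\nu.$$

It fails for $s>1$ and holds for $s=1$. By induction, $x_{k+1}=-x_k$ and $\alpha_{k+1}=t/\beta$ for all $k<N$. The gradient norm thus equals $r^\gamma>\epsilon$ up to index $N$. Hence

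$$N_\epsilon\ge N+1>1/\nu\ge c\,\epsilon^{-(1+\gamma)/\gamma}.\qquad\square$$

By Remark 2, this function satisfies A1', and $\Lambda(L,\theta\epsilon)\epsilon^{-2}=\mathcal O(\epsilon^{-(1+\gamma)/\gamma})$. So the last term of (13) cannot be removed, and its order is attained for $K=0$.

## 6 Conclusion

The $\mathcal O(\epsilon^{-2})$ bound of Grapiglia and Sachs is the special case, with zero roughness, of an estimate for general differentiable objectives that are bounded below. With gradient-related directions and the rules (14) or (15), finite roughness is enough for the same order, in any Hilbert space and with no change to the algorithm. For Sobolev perturbations satisfying A1'' in dimension $n\ge2$, the exact worst-case exponent of these methods is $\max\{2,\ p(1+\gamma)/(1+\gamma p)\}$. It is always smaller than the exponent obtained from Hölder continuity.

Two questions remain open. On the line $p(1-\gamma)=2$ our bounds determine the exponent but leave room for factors such as logarithms. Also, our lower bounds concern Algorithm 1 only, and we do not know whether another first-order method does better when $p(1-\gamma)>2$.
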